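# The Exact Asymptotic Risk of Elastic-Net Sparse PCA in the Single-Spike Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The elastic-net method of Zou, Hastie and Tibshirani (SPCA) is a standard tool for sparse principal component analysis, but its existing guarantees are upper bounds. We determine its exact limiting behavior for one component under the Gaussian single-spike model, when the sample size, dimension and sparsity grow proportionally. Under an explicit stability inequality, the global minimizer of the nonconvex SPCA objective is asymptotically distributed as a soft-thresholded Gaussian observation of the true loadings. We verify this inequality, for every positive ridge parameter, in two regimes. In the first, the optimal value exceeds the level set by the noise spectrum. In the second, the spike has any fixed strength but is sufficiently sparse, and the $\ell_1$ penalty lies in a suitable range. This includes spikes that ordinary PCA misses entirely. In both regimes, for all but countably many penalties, we obtain the exact limits of the estimation error and the selection rates. We also prove that the alternating algorithm, started from ordinary PCA without sample splitting, reaches a global minimizer whenever the penalty is below an explicit data-dependent bound.

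## 1 Introduction

Sparse principal component analysis looks for directions of large variance that involve few variables. We study it under the single-spike model, in which the rows $\mathbf x_i$ of $\mathbf X\in\mathbb R^{n\times p}$ are independent and
$$\mathbf x_i\sim N_p(0,\ \mathbf I+\beta\mathbf v\mathbf v^T),\qquad \|\mathbf v\|=1,\quad\beta>0.\tag{1}$$
The loss of a unit vector $\mathbf w$ is $L(\mathbf v,\mathbf w)=\|\mathbf v\mathbf v^T-\mathbf w\mathbf w^T\|_F$. For one component, the SPCA method of Zou et al. (2006) solves
$$\min_{\|\mathbf a\|=1,\ \mathbf b}\ \sum_{i=1}^n\|\mathbf x_i-\mathbf a\mathbf b^T\mathbf x_i\|^2+\lambda_0\|\mathbf b\|^2+\lambda_1\|\mathbf b\|_1\tag{2}$$
and reports $\hat{\mathbf w}=\hat{\mathbf b}/\|\hat{\mathbf b}\|$. Earlier work relevant to this estimator falls into three groups.

**Rates of convergence.** Cai et al. (2013) and Vu and Lei (2013) found minimax rates for sparse PCA. Ma (2013), Janková and van de Geer (2021) and Kumar et al. (2026) analyzed thresholding and penalized methods other than (2). Zhang, Yang and Xue (2022), whose paper is our starting point, proved nearly minimax upper bounds for SPCA itself, with any number of components. They assume a large $\lambda_0$ and an accurate sparse initialization computed from independent data.

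**Exact asymptotics for PCA.** When $p/n\to\gamma$, ordinary PCA has a nonzero limiting overlap with $\mathbf v$ exactly when $\beta>\sqrt\gamma$ (Paul 2007). This is the BBP threshold (Baik et al. 2005). Exact limits are also known for Bayesian sparse PCA (Deshpande and Montanari 2014) and for an online algorithm (Wang and Lu 2016). The closest work is that of Montanari and Richard (2016) on nonnegative PCA. They bound a nonconvex optimum by Gaussian comparison and attain the bound by message passing. We follow that strategy.

**Exact asymptotics for other problems.** Bayati and Montanari (2012) and Thrampoulidis et al. (2015) computed the risk of the lasso and related convex programs. For rotation-invariant matrices there are comparison results (Amelunxen et al. 2014; Thrampoulidis and Hassibi 2015), message passing algorithms (Ma and Ping 2017; Rangan et al. 2019), and a recent formula for the Ising model (OpenAI 2026).

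*Motivation and contributions.* An upper bound does not say how large the error of SPCA is, how many false variables it selects, or what the ridge penalty changes. We know of no exact answer to these questions. Problem (2) is nonconvex, and eliminating $\mathbf a$ leaves the term $\|\mathbf X^T\mathbf X\mathbf b\|$. Since $\mathbf X$ acts twice, the usual Gaussian comparison does not apply directly.

First, we characterize the limiting distribution of the global minimizer under (1), provided a stability inequality holds (Theorem 2).

Second, we prove that inequality in two regimes, one of which extends below the BBP threshold for sufficiently sparse spikes. In both, the limit is unique for all but countably many penalties (Theorem 3). In a further sparse limit, the effective noise variance is an explicit function of the ridge parameter (Corollary 3).

Third, we give a condition, checkable from the data, under which the published algorithm with its PCA start finds a global minimizer (Theorem 1). Above the BBP threshold it holds on an explicit interval of penalties, where our formulas therefore describe the algorithm's output.

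Section 2 treats the algorithm and Section 3 the statistical results. Section 4 contains the proofs, and Section 5 concludes.

## 2 The SPCA Algorithm and Global Convergence

### 2.1 The algorithm and its limiting case

Put $\mathbf S=\mathbf X^T\mathbf X/n$ and
$$\eta_n=\frac n{n+\lambda_0},\qquad \mathbf M=\eta_n\mathbf S+(1-\eta_n)\mathbf I,\qquad \lambda=\frac{\sqrt p\,\lambda_1}{2n}.$$
After rescaling $\mathbf b$, problem (2) is the maximization of
$$F(\mathbf a,\mathbf b)=2\mathbf a^T\mathbf S\mathbf b-\mathbf b^T\mathbf M\mathbf b-2\lambda\|\mathbf b\|_1/\sqrt p .$$
We allow $\lambda_0\in(0,\infty]$. The case $\lambda_0=\infty$, or $\eta_n=0$, is the thresholding variant called ITPS by Zhang et al. (2022). Maximizing over $\mathbf a$ and the length of $\mathbf b$ gives $\Psi_n(\mathbf w)^2$, where $\mathbf w$ is the direction of $\mathbf b$ and
$$\Psi_n(\mathbf w)=\frac{(\|\mathbf S\mathbf w\|-\lambda\|\mathbf w\|_1/\sqrt p)_+}{\sqrt{\mathbf w^T\mathbf M\mathbf w}}.$$
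Throughout, $\hat{\mathbf w}$ is any unit maximizer of $\Psi_n$.

The algorithm starts from the leading unit eigenvector $\mathbf a^{(0)}=\hat{\mathbf u}$ of $\mathbf S$ and alternates
$$\mathbf b^{(j+1)}=\arg\max_{\mathbf b}F(\mathbf a^{(j)},\mathbf b),\qquad \mathbf a^{(j+1)}=\frac{\mathbf S\mathbf b^{(j+1)}}{\|\mathbf S\mathbf b^{(j+1)}\|}.\tag{3}$$

### 2.2 Global convergence guarantee

Let $D_1\ge D_2$ be the two largest eigenvalues of $\mathbf D=\mathbf S^2\mathbf M^{-1}$.

**Theorem 1 (Global convergence).** *Let $\mathbf X$ be any matrix of rank at least two. Up to sign, (3) has at most one fixed point with $F>\sqrt{D_1D_2}$. If*
$$\frac{\lambda_1\|\hat{\mathbf u}\|_1}{2\|\mathbf X\|^2}<1-\Big(\frac{D_2}{D_1}\Big)^{1/4},\tag{4}$$
*then the global solution is unique up to sign, and (3) started from $\hat{\mathbf u}$ converges to it.*

## 3 Statistical Properties

### 3.1 The limiting problem

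We assume (1) and the following conditions.

**(C0)** $p/n\to\gamma\in(0,\infty)$ and $\beta$ is fixed. The empirical law of $\sqrt p\,v_i$ converges weakly to the law of a variable $V$ with $\mathbb EV^2=1$.

**(C1)** $\lambda>0$ is fixed and $\eta_n\to\eta\in[0,1]$.

A fixed $\lambda_0$, such as the software default $10^{-6}$, corresponds to $\eta=1$.

Let $\mu$ be the Marchenko–Pastur law with ratio $\gamma$ and upper edge $t_+=(1+\sqrt\gamma)^2$. Define
$$\theta=1+\beta,\qquad t_*=\theta\Big(1+\frac\gamma\beta\Big),\qquad m_0^2=\frac{(\beta^2-\gamma)_+}{\beta^2+\beta\gamma},\qquad \nu(dt)=\frac{\gamma\theta\,\mu(dt)}{\beta(t_*-t)}+m_0^2\delta_{t_*}.$$
We write $\mu(f)=\int f\,d\mu$. The following known facts hold in probability (Bai and Yin 1993; Baik and Silverstein 2006; Noiry 2021).

**(F)** The eigenvalue distribution of $\mathbf S$ tends to $\mu$, and its spectral measure at $\mathbf v$ tends to $\nu$. If $\beta>\sqrt\gamma$, the largest eigenvalue tends to $t_*$. Apart from this outlier, all eigenvalues are within $o(1)$ of $\operatorname{supp}\mu$.

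We describe a candidate direction in two ways.

- Its *coordinates* are described by a function $W$ of $(V,Z)$, where $Z\sim N(0,1)$ is independent of $V$.
- Its *spectral components* are described by $y=(\varphi,\psi)\in\mathcal H=L^2(\nu)\oplus L^2(\mu)$. Functions of $t$ act on $\mathcal H$ by multiplication, and we put $\mathsf v=(1,0)$ and $\mathsf z=(0,1)$.

Write $m=\mathbb EVW$, $x=\mathbb EZW$ and $x'=\langle y,\mathsf z\rangle$. The pair $(W,y)$ is *feasible* if
$$\mathbb EW^2\le1,\quad\|y\|=1,\quad\langle y,\mathsf v\rangle=m,\quad x,x'\ge0,\quad m^2+x^2+x'^2\ge1.\tag{5}$$
With $\ell=\mathbb E|W|$, $Q=\langle y,t^2y\rangle$ and $d=\langle y,(\eta t+1-\eta)y\rangle$, the limiting problem is
$$\Psi_*=\max_{(W,y)\text{ feasible}}\Psi,\qquad \Psi=\frac{(\sqrt Q-\lambda\ell)_+}{\sqrt d},\tag{6}$$
where $0/0=0$. Let $\operatorname{soft}(u,\tau)=\operatorname{sign}(u)(|u|-\tau)_+$. The next result reduces (6) to a few scalar unknowns.

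**Proposition 1.** *The maximum in (6) is attained. Every maximizer has $x,x'>0$, $m^2+x^2+x'^2=1$, and*
$$W=\operatorname{soft}(\alpha V+Z,\tau)/c,\qquad c^2=\mathbb E\operatorname{soft}(\alpha V+Z,\tau)^2,\tag{7}$$
*for some $\alpha\in\mathbb R$ and $\tau>0$. Define*
$$\rho=\Pr(W\ne0),\quad \zeta=\frac{\lambda\sqrt Q}{\tau x},\quad k=(1-\rho)\zeta,\quad \Lambda=\Psi_*\sqrt{Q/d},\quad h(t)=\Lambda(\eta t+1-\eta)-t^2.$$
*Then $h+k>0$ on $\operatorname{supp}\mu$, and*
$$(h+k)y=\zeta\big((m-\alpha x)\mathsf v+x'\mathsf z\big).\tag{8}$$

We call a maximizer *stable* if
$$\Delta:=\frac{1-\rho}{\rho}\cdot\frac{\operatorname{Var}_\mu\psi}{\mu(\psi)^2}<1.\tag{9}$$
This is the analogue of the de Almeida–Thouless (1978) condition. With $R=1/(h+k)$, equation (8) gives $\psi=\zeta x'R$ and $\zeta\mu(R)=1$. Hence
$$\rho=\mu(hR),\qquad \Delta<1\iff k\mu(R^2)<\mu(R)\iff\mu(hR^2)>0.\tag{10}$$

### 3.2 Main results

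Let $\hat P$ be the empirical law of the triples $(\sqrt p\,v_i,\ \sqrt p\,\hat w_i,\ \mathbf 1\{\hat w_i\neq0\})$.

**Theorem 2 (Limiting distribution).** *Assume (C0) and (C1), and suppose that (6) has a stable maximizer. Then $\Psi_n(\hat{\mathbf w})\to\Psi_*$ in probability. Moreover, the Wasserstein-2 distance from $\hat P$ to the set*
$$\big\{\operatorname{Law}(V,W,\mathbf 1\{W\ne0\}):\ (W,y)\text{ maximizes (6)}\big\}$$
*tends to zero in probability.*

The next theorem verifies the hypothesis under either of two conditions. Put $D(t)=t^2/(\eta t+1-\eta)$.

**(C2a)** $\Psi_*^2>D(t_+)$.

**(C2b)** For some $\delta>0$, $\Psi_*^2\ge1+\gamma+\delta$ and $\lambda\ge\lambda_\delta$. Here $\lambda_\delta$ is a sufficiently large constant depending only on $\delta,\beta,\gamma$.

The number $D(t_+)$ is the limiting unpenalized optimum of $\Psi_n^2$ on pure noise. The number $1+\gamma$ is the limit of $\Psi_n^2$ at a single noise coordinate.

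**Theorem 3 (Stability and uniqueness).** *Under (C2a) or (C2b), every maximizer of (6) is stable. If in addition $\Psi_*$ is differentiable at $\lambda$, then all maximizers have the same $(|\alpha|,\tau)$. Differentiability fails for at most countably many $\lambda$.*

**Corollary 1 (Exact risk and selection rates).** *Assume (C0), (C1), and (C2a) or (C2b). For $\lambda$ outside that countable set,*
$$L(\mathbf v,\hat{\mathbf w})^2\ \longrightarrow\ 2-2\,\frac{\big(\mathbb E\,V\operatorname{soft}(\alpha V+Z,\tau)\big)^2}{\mathbb E\operatorname{soft}(\alpha V+Z,\tau)^2}$$
*in probability. Suppose also that $\|\mathbf v\|_0/p\to\Pr(V\ne0)\in(0,1)$. Then the fractions of null and of non-null variables that are selected converge in probability to*
$$\Pr(|Z|>\tau)\qquad\text{and}\qquad\Pr(|\alpha V+Z|>\tau\mid V\ne0).$$

The conditions hold on the following ranges of penalties.

**Corollary 2.** *Assume (C0) and (C1).*

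*(a) Let $\beta>\sqrt\gamma$, $\vartheta=D(t_+)/D(t_*)$ and $\ell_0=\mathbb E|m_0V+\sqrt{1-m_0^2}\,Z|$. Then (C2a) holds if $\lambda\ell_0<t_*(1-\vartheta^{1/2})$. If $\lambda\ell_0<t_*(1-\vartheta^{1/4})$, then in addition the algorithm (3) converges to a global solution with probability tending to one.*

*(b) For all $\beta,\gamma>0$ there are $C_1,C_2>0$, depending only on $\beta,\gamma$, such that (C2b) holds whenever $C_1\le\lambda\le C_2/\mathbb E|V|$.*

Since $\mathbb E|V|\le\Pr(V\ne0)^{1/2}$, the range in (b) is nonempty for all sufficiently sparse $V$, even when $\beta\le\sqrt\gamma$.

By (7), SPCA acts as if it thresholded $V$ observed in Gaussian noise of variance $\alpha^{-2}$. For sparse spikes this variance has a closed form.

**Corollary 3 (Effect of the ridge penalty).** *Fix $\beta,\gamma,\eta$. Let $\lambda$ and the law of $V$ vary so that $\lambda\to\infty$ and $\lambda\mathbb E|V|\to0$. Then the maximizers of (6) satisfy $m^2\to1$ and*
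$$\frac1{\alpha^2}\ \longrightarrow\ \frac{\gamma\theta}{\beta^2}\Big(1+\frac{\gamma}{B_\eta^2}\Big),\qquad B_\eta=1+\frac{(\theta+\gamma)(1-\eta)}{1+\eta\beta}.$$

### 3.3 Discussion of the main results

**Choice of parameters.** The factor $\gamma\theta/\beta^2$ is the classical per-coordinate variance $\theta/(n\beta^2)$ of a sample eigenvector, on our scale. In the limit of Corollary 3, a fixed ridge parameter multiplies it by $1+\gamma$. The multiplier decreases as $\lambda_0/n$ grows, and equals $1+\gamma/(1+\theta+\gamma)^2<9/8$ for ITPS. This quantifies the recommendation of a large $\lambda_0$ by Zhang et al. (2022).

**Comparison with Zhang et al. (2022).** For an $s$-sparse spike of fixed strength, their bound is at best of order $\sqrt{s\log p/n}$. It is uninformative when $s$ is proportional to $n$, which is the regime treated here. Our results need no lower bound on the positive ridge parameter and no sample splitting. Theirs cover several components and $p\gg n$, which ours do not.

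**Scope.** Below the BBP threshold our results concern the global minimizer, and we do not claim that (3) finds it. If no maximizer is stable, our proof gives only $\Psi_n(\hat{\mathbf w})\le\Psi_*+o_P(1)$.

## 4 Proofs of Theorems and Lemmas

### 4.1 Proof of Theorem 1

A fixed point satisfies $\mathbf S\mathbf a-\mathbf M\mathbf b\in\lambda p^{-1/2}\partial\|\mathbf b\|_1$. Put $\mathbf c=\mathbf M^{1/2}\mathbf b$ and $N=\|\mathbf S\mathbf b\|$, so that $N\mathbf a=\mathbf D^{1/2}\mathbf c$. Pairing the inclusion with $\mathbf b$ gives $F=\|\mathbf c\|^2\le N$.

Suppose $F\ge J>\sqrt{D_1D_2}$. Choose the sign so that the angle $\omega$ between $\mathbf a$ and $\hat{\mathbf u}$ is at most $\pi/2$. Then
$$\frac{\cos^2\omega}{D_1}+\frac{\sin^2\omega}{D_2}\le\frac{\|\mathbf c\|^2}{N^2}\le\frac1J.$$
Therefore $J\le D_1$ and
$$D_2+(D_1-D_2)\sin^2\omega\le D_1D_2/J<J.\tag{11}$$
In particular, $\omega<\pi/2$.

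Take a second such fixed point, marked by tildes, and put $\bar N=(N+\tilde N)/2\ge J$. Monotonicity of the subdifferential gives
$$\|\mathbf c-\tilde{\mathbf c}\|^2\le\langle\mathbf a-\tilde{\mathbf a},\mathbf D^{1/2}(\mathbf c-\tilde{\mathbf c})\rangle=\bar N\|\mathbf a-\tilde{\mathbf a}\|^2 .$$
Suppose $\mathbf a\ne\tilde{\mathbf a}$, and let $\mathbf e$ be the unit vector along their difference. Cauchy–Schwarz applied to the middle term yields $\mathbf e^T\mathbf D\mathbf e\ge\bar N$. However, $\mathbf e$ is orthogonal to $\mathbf a+\tilde{\mathbf a}$, whose angle with $\hat{\mathbf u}$ is at most $\max(\omega,\tilde\omega)$. Thus $|\mathbf e^T\hat{\mathbf u}|\le\sin\max(\omega,\tilde\omega)$, and (11) gives $\mathbf e^T\mathbf D\mathbf e<J$. This contradiction shows that the two fixed points coincide.

Condition (4) says that $J:=\Psi_n(\hat{\mathbf u})^2>\sqrt{D_1D_2}$. From the first update on, $F\ge J$, so $\mathbf b^{(j)}$ is bounded and $\|\mathbf S\mathbf b^{(j)}\|\ge J/2$. Each update of $\mathbf b$ increases $F$ by at least $\|\mathbf M^{1/2}(\mathbf b^{(j+1)}-\mathbf b^{(j)})\|^2$, so the steps tend to zero. By continuity, every limit point is a fixed point with $F\ge J$, as is every global solution. There are only two such points and the steps vanish, so the sequence converges to one of them. ∎

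### 4.2 Proof of Proposition 1

We first enlarge (6). Let $W$ depend on additional randomness, and let $y=(\varphi,\psi,1)\in\mathcal H\oplus L^2(\varpi)$, where $\varpi$ is any finite measure on $\operatorname{supp}\mu$. From now on, feasibility refers to this larger class. We will see that its maximizers use neither extension.

The *profile* of $(W,y)$ consists of the law of $(V,W)$ and the numbers $\langle y,t^iy\rangle$ and $\langle y,t^i\mathsf v\rangle$ for $i\ge0$. The profile of a unit vector $\mathbf w$ consists of the empirical law of the coordinates of $(\sqrt p\,\mathbf v,\sqrt p\,\mathbf w)$ and the numbers $\mathbf w^T\mathbf S^i\mathbf w$ and $\mathbf w^T\mathbf S^i\mathbf v$. We use weak convergence for the laws and termwise convergence for the numbers. When $\|\mathbf S\|$ is bounded, all profiles lie in a compact metrizable space.

**Lemma 1.** *The set $\mathcal F$ of profiles of feasible pairs is compact.*

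*Proof.* Take a sequence of feasible pairs. Along a subsequence, the laws of $(V,Z,W)$ converge weakly. The limit has $\mathbb EW^2\le1$, and $m,x,\ell$ converge by uniform integrability.

Along a further subsequence, the positive semidefinite matrix-valued spectral measures of $(\mathsf v,\mathsf z,y)$ converge to some
$$\begin{pmatrix}\nu&0&\sigma\\0&\mu&\sigma'\\\sigma&\sigma'&\Gamma\end{pmatrix}.$$
Positivity forces $\sigma=\varphi\nu$ and $\sigma'=\psi\mu$. A Schur complement gives $\varpi:=\Gamma-\varphi^2\nu-\psi^2\mu\ge0$. At the outlier, if there is one, the matrices have rank one, so $\varpi$ has no mass there. The limit is therefore a feasible pair. ∎

The objective is continuous in the profile and in $\eta$ at every point of $\mathcal F$. Only $d=0$ needs comment. In that case $Q=0$ and $\ell>0$, because $\ell=0$ forces $y=\mathsf z$ and $d=1$. So $\Psi$ vanishes nearby. The maximum is thus attained, and the pair $(0,\mathsf z)$ shows that $\Psi_*\ge\sqrt{1+\gamma}$.

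Fix a maximizer and put $\bar\lambda=\lambda\sqrt Q$. The gradient of $\Psi$ in $y$ is $-hy/\sqrt{Qd}$, and
$$\langle y,hy\rangle=\Lambda d-Q=-\bar\lambda\ell.\tag{12}$$
Let $P$ be the projection onto the orthogonal complement of $\{\mathsf v,\mathsf z\}$.

*Step 1: $x>0$.* Otherwise $y=m\mathsf v+x'\mathsf z$, and we may replace $W$ by $\mathbb E[W|V]$. Since $h$ is a nonconstant polynomial, $Phy\ne0$. Let $u=-Phy/\|Phy\|$. Let $G$ be $\operatorname{soft}(Z,T)$ normalized in $L^2$, and put $g=\mathbb EZG$, so that $\mathbb E|G|\le g/T$. The pair
$$W_\epsilon=W\cos\epsilon+G\sin\epsilon,\qquad y_\epsilon=(m\cos\epsilon)\mathsf v+(g\sin\epsilon)u+x'_\epsilon\mathsf z$$
is feasible when $x'_\epsilon\ge0$ is chosen to normalize $y_\epsilon$.

The change in the $\mathsf z$ coefficient has no first-order effect on $\Psi$. Indeed, it is $O(\epsilon^2)$ if $x'>0$, while if $x'=0$ it is $O(\epsilon)$ and $\langle hy,\mathsf z\rangle=0$. Hence $\Psi$ increases by at least
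$$\frac{\epsilon g}{\sqrt{Qd}}\Big(\|Phy\|-\frac{\bar\lambda}T\Big)+o(\epsilon).$$
For large $T$ this contradicts maximality.

*Step 2: $x'>0$.* Otherwise $W=mV+xZ$. Move the measure $\psi^2\mu$ into $\varpi$, so that $\psi=0$. Let $U$ be the normalized component of $-\operatorname{sign}W$ orthogonal to $V$ and $Z$; this component is nonzero. The pair $(W\cos\epsilon+U\sin\epsilon,\ y\cos\epsilon+\mathsf z\sin\epsilon)$ is feasible. It changes $Q$ and $d$ by $O(\epsilon^2)$ and decreases $\ell$ at first order, again a contradiction.

*Step 3: multipliers.* Apply the Fritz John rule for locally Lipschitz problems (Clarke 1983, Theorem 6.1.1). There are multipliers, not all zero, with $k_0,k_1,\zeta\ge0$ and $A_1+A_2=\zeta m$, such that
$$k_0\bar\lambda s+k_1W=A_1V+\zeta xZ,\qquad(k_0h+k)y=A_2\mathsf v+\zeta x'\mathsf z.\tag{13}$$
Here $|s|\le1$ and $sW=|W|$. Pair the two equations with $W$ and $y$ and add. By (12) and complementary slackness, $k_1+k=\zeta$.

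If $k_0=0$, pairing with $Z$ and $\mathsf z$ gives $k_1=k=\zeta$, and then all multipliers vanish. So we may take $k_0=1$.

If $\zeta=0$, then $(h+k)\psi=0$ with $\psi\neq0$. Thus $h+k$ vanishes at an atom of $\mu$. That point is also an atom of $\nu$, so $A_2=A_1=0$. Then (13) forces $W=0$, contrary to Step 1. Hence $\zeta>0$, and the last constraint in (5) is tight.

Since $A_1V+\zeta xZ$ is unbounded and $s$ is bounded, $k_1>0$. It follows that $\mathbb EW^2=1$ and that (7) holds with
$$(\alpha,\tau,c)=(A_1,\bar\lambda,k_1)/(\zeta x).$$
Gaussian integration by parts gives $x=\rho/c$. Hence $k_1=\rho\zeta$ and $k=(1-\rho)\zeta$, which proves (8).

*Step 4: positivity.* We have $(h+k)\psi=\zeta x'>0$ with $\psi\in L^2(\mu)$. For every $t_0\in\operatorname{supp}\mu$, the function $|t-t_0|^{-2}$ is not $\mu$-integrable. So $h+k$ has no zero on $\operatorname{supp}\mu$, and (13) gives $\varpi=0$. Replacing $\psi$ by $|\psi|$ produces another maximizer, whose last constraint must also be tight. Thus $\psi\ge0$, and $h+k>0$ on $\operatorname{supp}\mu$. ∎

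We record a consequence. At a maximizer, define $U$ and $u$ by
$$W=mV+xZ+x'U,\qquad y=m\mathsf v+xu+x'\mathsf z.\tag{14}$$
Both $(V,Z,U)$ and $(\mathsf v,u,\mathsf z)$ are orthonormal. By (13), the isometry $\iota$ that matches them in this order satisfies
$$\iota W=y,\qquad\iota(\bar\lambda s)=-hy.\tag{15}$$

### 4.3 Proof of Theorem 2

In distribution, $\mathbf S=\mathbf O\mathbf S_0\mathbf O^T$, where $\mathbf S_0$ is a copy of $\mathbf S$ and $\mathbf O$ is an independent Haar orthogonal matrix fixing $\mathbf v$. By passing to subsequences and conditioning, we may take $\mathbf S_0$ deterministic and satisfying (F). The proof uses two lemmas, proved in Sections 4.6 and 4.7.

**Lemma 2 (Feasibility of limits).** *Every subsequence has a further subsequence along which, almost surely, all limit points of profiles of unit vectors belong to $\mathcal F$.*

**Lemma 3 (Attainment).** *If (6) has a stable maximizer, then $\max\Psi_n\ge\Psi_*-o_P(1)$.*

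Work along a subsequence on which both conclusions hold almost surely. Then $\Psi_n(\hat{\mathbf w})\to\Psi_*$, and every limiting profile of $\hat{\mathbf w}$ is that of a maximizer $(W,y)$. Fix such a limit. It remains to count the exact zeros. For this we study the subgradient, as Miolane and Montanari (2021) did for the lasso.

Optimality gives $\hat{\mathbf s}\in\partial\|\hat{\mathbf w}\|_1$ with
$$h_n(\mathbf S)\hat{\mathbf w}+\bar\lambda_n\hat{\mathbf s}/\sqrt p=0,$$
where $h_n\to h$ and $\bar\lambda_n\to\bar\lambda$ are the sample versions of $h$ and $\bar\lambda$. By (15), $\|\hat{\mathbf s}\|^2/p\to\mathbb Es^2$.

Choose $0<\epsilon<\tau/c$ so that $1-\epsilon h/\bar\lambda>0$ on $\operatorname{supp}\mu$. The spectral moments of $\boldsymbol\xi=\hat{\mathbf w}+\epsilon\hat{\mathbf s}/\sqrt p$ converge to those of
$$y_\epsilon=(1-\epsilon h/\bar\lambda)y=\iota(W+\epsilon s).$$
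Such moments determine $\varphi$ and $\psi^2\mu+\varpi$. Since the second component of $y_\epsilon$ is nonnegative, no vector with the same moments has a larger inner product with $\mathsf z$.

Apply Lemma 2 to $\boldsymbol\xi/\|\boldsymbol\xi\|$. Any limiting empirical law of $(\sqrt p\,v_i,\sqrt p\,\xi_i)$ is that of a pair $(V,\Xi)$, coupled with $Z$ so that $\mathbb EV\Xi=\mathbb EV(W+\epsilon s)$ and
$$\mathbb EZ\Xi\ge\big(\|y_\epsilon\|^2-\langle y_\epsilon,\mathsf v\rangle^2-\langle y_\epsilon,\mathsf z\rangle^2\big)^{1/2}=|\mathbb EZ(W+\epsilon s)|.\tag{16}$$

Put $W'=\operatorname{soft}(\Xi,\epsilon)$ and $s'=(\Xi-W')/\epsilon$. These are the limits of $\sqrt p\,\hat w_i$ and $\hat s_i$. Thus $W'$ has the law of $W$, and $\mathbb Es'^2=\mathbb Es^2$. Let
$$Y=\alpha V+Z=cW+\tau s,\qquad Y'=cW'+\tau s'.$$
Expanding the squares shows that $\mathbb EY'^2=\mathbb EY^2$. Also $\mathbb EYW'\le c+\tau\ell=\mathbb EYW$. Together with (16), this gives
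$$\mathbb EY(Y'-Y)=\frac\tau\epsilon\,\mathbb EY(\Xi-W-\epsilon s)+\Big(\frac\tau\epsilon-c\Big)\mathbb EY(W-W')\ge0.$$
Hence $Y'=Y$, and so $(W',s')=(W,s)$.

On the graph of $\partial|\cdot|$, the indicator of $W\ne0$ is continuous except where $|Y|=\tau$, an event of probability zero. So $\hat P$ converges weakly to the law of $(V,W,\mathbf 1\{W\ne0\})$. Second moments converge because $\mathbb EV^2=\mathbb EW^2=1$. ∎

### 4.4 Proof of Theorem 3

*Stability under (C2a).* We have $\Lambda\ge\Psi_*^2>D(t_+)$, and $D$ is increasing. Thus $h\ge0$ on $[0,t_+]$, strictly for $t>0$. Stability follows from (10).

*Stability under (C2b).* Constants here depend only on $\beta$ and $\gamma$. Since $\Lambda\le Q/d\le C$, we have $|h|\le C$ on the supports of $\mu$ and $\nu$. Also
$$\mu(h)=\Lambda-1-\gamma\ge\delta.$$
Since $\lambda\ell\le\sqrt Q\le C$, for every $T$ we have
$$x\le CT/\lambda+\|Z\mathbf 1\{|Z|>T\}\|_{L^2}.$$
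So $x\to0$ uniformly as $\lambda\to\infty$. Applying $P$ to (8) gives
$$m^2\operatorname{Var}_\nu h+x'^2\operatorname{Var}_\mu h=x^2\|P(h+k)u\|^2.\tag{17}$$
Both variances are bounded below by a positive constant, because $h$ is $-t^2$ plus an affine function. Hence $k\to\infty$ uniformly. It follows that
$$k^2\mu(hR^2)=\mu(h)+O(1/k)>0,\qquad \rho=O(1/k).$$
Stability again follows from (10).

*Uniqueness.* The function $\Psi_*$ is a supremum of affine functions of $\lambda$. It is therefore convex, and differentiable outside a countable set. Where it is differentiable, all maximizers share the slope $-\ell/\sqrt d$. They then share $Q/d$, and so also $\Lambda$ and $h$.

Take two maximizers, the second marked by tildes. We place them in common spaces. Give $Z,\tilde Z$ correlation $\omega\in[-1,1]$. In $L^2(\nu)\oplus L^2(\mu;\mathbb R^2)$, let $\mathsf z,\tilde{\mathsf z}$ be constant unit vectors in the second summand with inner product $\mathbb EU\tilde U$. Put $y=\varphi\mathsf v+\psi\mathsf z$ and $\tilde y=\tilde\varphi\mathsf v+\tilde\psi\tilde{\mathsf z}$.

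The continuous map $\omega\mapsto\langle u,\tilde u\rangle$ has a fixed point in $[-1,1]$. At that point, $(V,Z,\tilde Z,U,\tilde U)$ and $(\mathsf v,u,\tilde u,\mathsf z,\tilde{\mathsf z})$ have the same Gram matrix. One isometry $\iota$ therefore satisfies (15) for both maximizers, and
$$-\langle y,h\tilde y\rangle=\lambda\sqrt Q\,\mathbb Es\tilde W=\lambda\sqrt{\tilde Q}\,\mathbb E\tilde sW .$$
By (12), $\langle y,h\tilde y\rangle^2\le\langle y,hy\rangle\langle\tilde y,h\tilde y\rangle$, and both factors on the right are negative. Thus
$$\langle e,he\rangle\le0\quad\text{for every }e=ry+\tilde r\tilde y.\tag{18}$$

Under (C2a), choose $(r,\tilde r)\ne0$ so that $e$ vanishes at the outlier. Since $h\ge0$ on $\operatorname{supp}\mu$, (18) gives $he=0$.

Under (C2b), choose $(r,\tilde r)\ne0$ so that $e\perp\mathsf v$. The variable $H=rW+\tilde r\tilde W$ is nonzero with probability at most $\rho+\tilde\rho$. Its projection $G$ onto the span of $Z,\tilde Z$ is Gaussian, so Hölder's inequality gives
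$$\|G\|^2=\mathbb EHG\le\|H\|\,\|G\|\,\big(3(\rho+\tilde\rho)\big)^{1/4}.$$
The vector $e-\iota G$ lies in the span of $\mathsf z,\tilde{\mathsf z}$. Hence $\langle e,he\rangle\ge(\delta-o(1))\|e\|^2$ uniformly as $\lambda\to\infty$. For large $\lambda_\delta$, (18) gives $e=0$.

In both cases $he=0$, so (15) shows that $s$ and $\tilde s$ are linearly dependent. Both have essential supremum norm one, so $\tilde s=\pm s$. The probabilities $\Pr(s=\pm1\mid V)=\Pr(Z>\tau\mp\alpha V\mid V)$ determine $\alpha$ and $\tau$. Hence $(\tilde\alpha,\tilde\tau)=(\pm\alpha,\tau)$. ∎

### 4.5 Proofs of the corollaries

*Corollary 1.* Combine Theorems 2 and 3 with $L^2=2-2(\mathbf v^T\hat{\mathbf w})^2$. The additional assumption makes the empirical mass of the closed set $\{V=0\}$ converge. The restrictions of $\hat P$ to this set and to its complement therefore converge separately.

*Corollary 2.* For (a), use the feasible pair $W=m_0V+\sqrt{1-m_0^2}Z$ and $y=(\mathbf 1_{\{t_*\}}/m_0,0)$. Its value is $(1-\lambda\ell_0/t_*)_+\sqrt{D(t_*)}$, which gives the first claim. By (F) and rotation invariance, $\|\hat{\mathbf u}\|_1/\sqrt p\to\ell_0$ and $D_2/D_1\to\vartheta$. Theorem 1 gives the second claim.

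For (b), the identity $\beta(t_*-t)\nu(dt)=\gamma\theta\mu(dt)$ yields $\nu(t)=\theta$ and $\nu(t^2)=\theta(\theta+\gamma)$. The pair $(V,\mathsf v)$ therefore gives
$$\Psi_*\ge\sqrt{\Lambda_\infty}-\lambda\mathbb E|V|,\qquad\Lambda_\infty:=\frac{\theta(\theta+\gamma)}{1+\eta\beta}\ge1+\gamma+\beta.\tag{19}$$
Take $\delta=\beta/2$.

*Corollary 3.* By (19) and Section 4.4, $x\to0$ and $k\to\infty$. Hence
$$\Psi_*^2\le\frac Qd=\frac{m^2\theta(\theta+\gamma)+(1-m^2)(1+\gamma)}{1+\eta\beta m^2}+o(1).$$
The fraction increases strictly in $m^2$ up to $\Lambda_\infty$. So (19) forces $m^2\to1$ and $\Lambda\to\Lambda_\infty$, and then $\nu(h)\to0$.

Pairing (8) with $\mathsf v$ gives $\zeta x\alpha=\rho\zeta m-\langle\mathsf v,hy\rangle$. Here $\rho\zeta=\mu(hR)/\mu(R)=\mu(h)+o(1)$. By (17), $(\zeta x)^2=\operatorname{Var}_\nu h+o(1)$. Therefore
$$\alpha^2=\frac{\mu(h)^2}{\operatorname{Var}_\nu h}+o(1).$$
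The first three moments of $\mu$ are $1$, $1+\gamma$ and $1+3\gamma+\gamma^2$. The identity relating $\nu$ to $\mu$ then gives
$$\operatorname{Var}_\nu h=\gamma\theta\big[(1+\theta+\gamma-\eta\Lambda)^2+\gamma\big].$$
At $\Lambda=\Lambda_\infty$ we have $1+\theta+\gamma-\eta\Lambda=B_\eta$ and $\mu(h)=\beta B_\eta$. ∎

### 4.6 Proof of Lemma 2

For $T\subset\mathbb R^N$, write $\operatorname{wd}(T)=\mathbb E\sup_{\mathbf w\in T}\mathbf g^T\mathbf w$, where $\mathbf g\sim N(0,\mathbf I/N)$.

Consider a profile with overlap $m$. Suppose that, for each of its neighborhoods, the probability of containing the profile of some unit vector does not tend to zero. We show that this profile belongs to $\mathcal F$.

Let $T_j$ be the set of unit vectors whose empirical law and overlap are within $1/j$ of the prescribed ones. Let $A_j$ be the set of unit vectors whose moments of order at most $j$, computed with $\mathbf S_0$, are within $1/j$ of the prescribed ones. For each $j$, the probability that $\mathbf O^TT_j$ meets $A_j$ does not tend to zero.

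If $|m|<1$, apply Lemma 4 below in $\mathbf v^\perp$ to the normalized projections of these sets. We obtain dimensions $p_j\to\infty$ at which both sets are nonempty and
$$\operatorname{wd}(T_j)^2+\operatorname{wd}(A_j)^2\ge1-m^2-o(1).$$
The same conclusion is immediate if $|m|=1$.

By Gaussian concentration and the law of large numbers, we can choose realizations $\mathbf g_j,\mathbf g_j'$ with the following properties:

- The corresponding suprema over $T_j$ and $A_j$ are within $o(1)$ of the widths.
- The empirical law of $\sqrt{p_j}\,(\mathbf v,\mathbf g_j)$ tends to that of $(V,Z)$ in Wasserstein-2 distance.
- The matrix-valued spectral measure of $(\mathbf v,\mathbf g'_j)$ under $\mathbf S_0$ tends to $\operatorname{diag}(\nu,\mu)$.

Let $\mathbf w_j\in T_j$ and $\mathbf y_j\in A_j$ attain the suprema. The proof of Lemma 1 applies to the coordinates of $(\mathbf v,\mathbf g_j,\mathbf w_j)$ and the spectral measures of $(\mathbf v,\mathbf g'_j,\mathbf y_j)$. Here (F) ensures that there is at most one outlying eigenvalue. The limit has the prescribed profile and satisfies $x^2+x'^2\ge1-m^2$. So the profile lies in $\mathcal F$.

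Consequently, each point outside $\mathcal F$ has an open neighborhood that is hit with probability tending to zero. Countably many of these cover the complement of $\mathcal F$. A diagonal subsequence and the Borel–Cantelli lemma finish the proof. ∎

### 4.7 Proof of Lemma 3

We use an orthogonal message passing iteration (Ma and Ping 2017; Rangan et al. 2019) and the conditioning method of Bolthausen (2014). The iteration depends on $\mathbf v$ and serves only to construct a good direction.

Fix a stable maximizer. By Proposition 1, $\varphi$ and $\psi$ extend to bounded continuous functions on $\mathbb R$, and $U=U(V,Z)$ is Lipschitz. Let $\mathbf g_0,\mathbf g_1,\dots$ and $\mathbf g'_1,\mathbf g'_2,\dots$ be independent $N(0,\mathbf I/p)$ vectors, with $\mathbf g_0$ independent of $\mathbf O$. Starting from $\mathbf Z^1=\mathbf g_0$, define
$$\mathbf U^j=p^{-1/2}U(\sqrt p\,\mathbf v,\sqrt p\,\mathbf Z^j),\qquad\mathbf z^j=\mathbf O^T\mathbf U^j,$$
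$$\mathbf u^j=\frac{(\varphi(\mathbf S_0)-m)\mathbf v+(\psi(\mathbf S_0)-x')\mathbf z^j}{x},\qquad\mathbf Z^{j+1}=\mathbf O\mathbf u^j,$$
where $U$ acts coordinatewise.

We claim that $\mathbf O$ can be coupled with the Gaussian vectors so that the following holds for any fixed number of steps. Up to $o_P(1)$ in norm, each $\mathbf Z^j$ is a fixed linear combination of the $\mathbf g_i$, and each $\mathbf z^j$ is a fixed linear combination of the $\mathbf g'_i$. In each combination the squared coefficients sum to one.

To prove this, reveal $\mathbf O$ one direction at a time. Given the revealed directions, it is Haar between their orthogonal complements. Inductively, up to $o_P(1)$, the revealed range has an orthonormal basis consisting of $\mathbf v$, some of the $\mathbf g_i$, and fixed combinations of earlier $\mathbf U^i$. The revealed domain has such a basis consisting of $\mathbf v$, some of the $\mathbf g'_i$, and fixed combinations of earlier $\mathbf u^i$.

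Since $\mathbb EUV=\mathbb EUZ=0$, the law of large numbers makes $\mathbf U^j$ asymptotically orthogonal to $\mathbf v$ and the $\mathbf g_i$. Its norm tends to one, and its inner products with earlier $\mathbf U^i$ have deterministic limits. Subtract a fixed combination of those $\mathbf U^i$ to leave a remainder asymptotically orthogonal to them. Let $\sigma$ be the limiting norm of this remainder.

If $\sigma=0$, the remainder is negligible and we reveal nothing. Otherwise we reveal its image under $\mathbf O^T$, which can be written as $\sigma\mathbf g_j'+o_P(1)$. The step for $\mathbf O\mathbf u^j$ is the same. It uses $\nu(\varphi)=m$, $\mu(\psi)=x'$ and concentration of Gaussian quadratic forms. This proves the claim.

Let $\omega_j=\lim\langle\mathbf Z^j,\mathbf Z^{j+1}\rangle$. Let $K(\omega)=\mathbb EU(V,Z)U(V,Z')$, where $Z,Z'$ have correlation $\omega$. Computing $\langle\mathbf u^j,\mathbf u^{j+1}\rangle$ gives
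$$1-\omega_{j+1}=\frac{\operatorname{Var}_\mu\psi}{x^2}\big(1-K(\omega_j)\big).$$
Expand $U$ in Hermite polynomials of $Z$ and use $1-\omega^i\le i(1-\omega)$. This gives
$$1-K(\omega)\le(1-\omega)\,\mathbb E(\partial_ZU)^2=(1-\omega)\frac{x^2(1-\rho)}{x'^2\rho}.$$
Hence $1-\omega_{j+1}\le\Delta(1-\omega_j)$, and $\omega_j\to1$ by stability.

Finally, put
$$\mathbf w^j=m\mathbf v+x\mathbf Z^j+x'\mathbf U^j,\qquad\mathbf y^j=\varphi(\mathbf S)\mathbf v+\psi(\mathbf S)\mathbf U^j.$$
For fixed $j$, we have $\|\mathbf w^j\|_1/\sqrt p\to\ell$, $\|\mathbf S\mathbf y^j\|^2\to Q$ and $(\mathbf y^j)^T\mathbf M\mathbf y^j\to d$. Moreover, $\mathbf w^j-\mathbf y^j=x(\mathbf Z^j-\mathbf Z^{j+1})$. Letting $p\to\infty$ and then $j\to\infty$ gives $\Psi_n(\mathbf w^j)\to\Psi_*$. ∎

### 4.8 An auxiliary lemma

The last lemma is a two-set form of Gordon's (1988) escape theorem. For convex cones it follows from Amelunxen et al. (2014). Our sets are not convex, so we give a proof. Like Thrampoulidis and Hassibi (2015), we represent Haar rows through a Gaussian matrix.

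**Lemma 4.** *Fix $\epsilon>0$, and let $\mathbf O$ be a Haar orthogonal $N\times N$ matrix. Then $\Pr(\mathbf OT\cap A\ne\emptyset)\to0$ as $N\to\infty$, uniformly over compact subsets $T,A$ of the unit sphere with $\operatorname{wd}(T)^2+\operatorname{wd}(A)^2\le1-\epsilon$.*

*Proof.* We use three standard facts about a standard Gaussian $N_0\times N_1$ matrix $\mathbf G$ with $N_0\le N_1$.

1. Its singular values are within $\sqrt{N_0}+r$ of $\sqrt{N_1}$ with probability at least $1-2e^{-r^2/2}$ (Davidson and Szarek 2001).
2. For a subset $A$ of the unit sphere, $\mathbb E\sup_{\mathbf y\in A}\|\mathbf G\mathbf y\|\le\sqrt{N_0}+\sqrt{N_1}\operatorname{wd}(A)$ (Gordon 1988).
3. Let $\mathcal K$ be a compact set of pairs $(\mathbf w,\mathbf y)$, let $\chi(\mathbf w,\mathbf y,\mathbf u)$ be continuous, and let $\mathbf g,\mathbf g'$ be independent standard Gaussian vectors. Then (Gordon 1988; Thrampoulidis et al. 2015)
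$$\Pr\Big(\min_{\mathcal K}\max_{\|\mathbf u\|=1}\{\mathbf u^T\mathbf G\mathbf w+\chi\}\le0\Big)\le2\Pr\Big(\min_{\mathcal K}\max_{\|\mathbf u\|=1}\{\|\mathbf w\|\mathbf u^T\mathbf g'+\mathbf g^T\mathbf w+\chi\}\le0\Big).$$

First rotate $A$ by an independent Haar matrix, which does not change the probability. Fix a small $\kappa>0$. Divide the coordinates into $J\le2\kappa^{-3}$ blocks of size $N_0=\lfloor\kappa^3N\rfloor$ and a remainder of size between $\kappa N$ and $2\kappa N$. Write $\mathbf O_i$ and $\mathbf y_i$ for the rows and coordinates in block $i$, and $\mathbf y_*$ for the remainder.

For $0\le j\le J$, let the rows of $\mathbf O_1,\dots,\mathbf O_j$ together with vectors $\mathbf f_{j+1},\dots,\mathbf f_J$ form a uniform orthonormal frame. Let $\mathbf e_i$ be independent uniform unit vectors in the respective blocks. Let $E_j$ be the event that some $(\mathbf w,\mathbf y)\in T\times A$ satisfies
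$$\mathbf O_i\mathbf w=\mathbf y_i\quad(i\le j),\qquad(\mathbf f_i^T\mathbf w)^2+(\mathbf e_i^T\mathbf y_i)^2\ge(1-3\kappa)^2\|\mathbf y_i\|^2\quad(i>j).$$
The probability in the lemma is at most $\Pr(E_J)$. We show that
$$\Pr(E_j)\le2\Pr(E_{j-1})+o(1).\tag{20}$$

Condition on everything in $E_j$ except $\mathbf O_j$. The other constraints define a compact set $\mathcal K$. The rows of $\mathbf O_j$ are a uniform frame in a subspace $H$ of dimension $N_1\ge\kappa N$. Thus $\mathbf O_j=(\mathbf G\mathbf G^T)^{-1/2}\mathbf G$ with $\mathbf G$ Gaussian on $H$. Write $\mathbf w_H$ for the projection of $\mathbf w$ onto $H$. By fact 1, outside an event of probability $o(1)$, the equation $\mathbf O_j\mathbf w=\mathbf y_j$ implies
$$\|\mathbf G\mathbf w_H-\sqrt{N_1}\,\mathbf y_j\|\le2\kappa\sqrt{N_1}\|\mathbf y_j\|.$$
By fact 3, the probability that this holds somewhere in $\mathcal K$ is at most twice the probability that, somewhere in $\mathcal K$,
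$$\big\|\,\|\mathbf w_H\|\mathbf g'-\sqrt{N_1}\,\mathbf y_j\big\|+\mathbf g^T\mathbf w\le2\kappa\sqrt{N_1}\|\mathbf y_j\|,$$
where $\mathbf g$ is standard Gaussian in $H$.

Put $\mathbf f_j=\mathbf g/\|\mathbf g\|$ and $\mathbf e_j=\mathbf g'/\|\mathbf g'\|$. With probability $1-o(1)$, $\|\mathbf g\|\le(1+\kappa)\sqrt{N_1}$. The last display then gives
$$\big(\|\mathbf y_j\|^2-(\mathbf e_j^T\mathbf y_j)^2\big)^{1/2}\le(1+\kappa)|\mathbf f_j^T\mathbf w|+2\kappa\|\mathbf y_j\|.$$
By the triangle inequality in the plane, this implies the $j$th constraint of $E_{j-1}$. The new frame is uniform, so (20) follows.

On $E_0$, summing over the blocks and adding $\|\mathbf y_*\|^2$ gives
$$\|\mathbf P_1\mathbf w\|^2+\|\mathbf P_2\mathbf y\|^2\ge(1-3\kappa)^2.$$
Here $\mathbf P_1$ projects onto the span of the $\mathbf f_i$, and $\mathbf P_2$ onto the span of the $\mathbf e_i$ and the remaining coordinates. Both have rank at most $3\kappa N$ and are uniformly oriented relative to $T$ and $A$, respectively. By facts 1 and 2 and Gaussian concentration, with probability $1-o(1)$,
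$$\sup_T\|\mathbf P_1\mathbf w\|\le\operatorname{wd}(T)+C\sqrt\kappa,\qquad\sup_A\|\mathbf P_2\mathbf y\|\le\operatorname{wd}(A)+C\sqrt\kappa.$$
For $\kappa$ small in terms of $\epsilon$, this gives $\Pr(E_0)=o(1)$. Since $J$ is bounded, (20) completes the proof. ∎

## 5 Conclusion

Under the single-spike model and the stability condition (9), the leading SPCA component behaves asymptotically like soft thresholding in Gaussian noise. The noise level and the threshold are determined by (6). We verified stability in two regimes, one of which reaches below the BBP threshold. Above that threshold, we identified a range of penalties on which the original algorithm computes the global solution. The unstable regime and the joint estimation of several components remain open.

## References

Amelunxen, D., Lotz, M., McCoy, M. and Tropp, J. (2014). Living on the edge: phase transitions in convex programs with random data. *Inf. Inference* 3.

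Bai, Z. and Yin, Y. (1993). Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. *Ann. Probab.* 21.

Baik, J., Ben Arous, G. and Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33.

Baik, J. and Silverstein, J. (2006). Eigenvalues of large sample covariance matrices of spiked population models. *J. Multivariate Anal.* 97.

Bayati, M. and Montanari, A. (2012). The LASSO risk for Gaussian matrices. *IEEE Trans. Inf. Theory* 58.

Bolthausen, E. (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.* 325.

Cai, T., Ma, Z. and Wu, Y. (2013). Sparse PCA: optimal rates and adaptive estimation. *Ann. Statist.* 41.

Clarke, F. (1983). *Optimization and Nonsmooth Analysis*. Wiley.

Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I.

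de Almeida, J. and Thouless, D. (1978). Stability of the Sherrington–Kirkpatrick solution of a spin glass model. *J. Phys. A* 11.

Deshpande, Y. and Montanari, A. (2014). Information-theoretically optimal sparse PCA. *Proc. ISIT*.

Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Lecture Notes in Math.* 1317.

Janková, J. and van de Geer, S. (2021). De-biased sparse PCA: inference for eigenstructure of large covariance matrices. *IEEE Trans. Inf. Theory* 67.

Kumar, S., Sarkar, P., Tian, K. and Zhang, P. (2026). Combinatorial sparse PCA beyond the spiked identity model. arXiv:2603.02607.

Ma, J. and Ping, L. (2017). Orthogonal AMP. *IEEE Access* 5.

Ma, Z. (2013). Sparse principal component analysis and iterative thresholding. *Ann. Statist.* 41.

Miolane, L. and Montanari, A. (2021). The distribution of the Lasso: uniform control over sparse balls and adaptive parameter tuning. *Ann. Statist.* 49.

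Montanari, A. and Richard, E. (2016). Non-negative principal component analysis: message passing algorithms and sharp asymptotics. *IEEE Trans. Inf. Theory* 62.

Noiry, N. (2021). Spectral measures of spiked random matrices. *J. Theoret. Probab.* 34. arXiv:1903.11731.

OpenAI (2026). All-temperature pressure for orthogonally invariant Ising spin glasses. Preprint, github.com/openai/math.

Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statist. Sinica* 17.

Rangan, S., Schniter, P. and Fletcher, A. (2019). Vector approximate message passing. *IEEE Trans. Inf. Theory* 65.

Thrampoulidis, C. and Hassibi, B. (2015). Isotropically random orthogonal matrices: performance of LASSO and minimum conic singular values. arXiv:1503.07236.

Thrampoulidis, C., Oymak, S. and Hassibi, B. (2015). Regularized linear regression: a precise analysis of the estimation error. *Proc. COLT*.

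Vu, V. and Lei, J. (2013). Minimax sparse principal subspace estimation in high dimensions. *Ann. Statist.* 41.

Wang, C. and Lu, Y. (2016). Online learning for sparse PCA in high dimensions: exact dynamics and phase transitions. arXiv:1609.02191.

Zhang, T., Yang, H. and Xue, L. (2022). Theoretical guarantees for sparse principal component analysis using the elastic-net. arXiv:2212.14194.

Zou, H., Hastie, T. and Tibshirani, R. (2006). Sparse principal component analysis. *J. Comput. Graph. Statist.* 15.
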